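# The Importance of an Irrelevant Variable under Deep Bayesian Neural Networks: Exact Dimension Recovery and Wilks Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable selection rule makes its false discoveries at inputs that the regression function ignores. At those inputs, the known Bernstein–von Mises limit for gradient importance has variance zero. We find the nondegenerate limit for overparametrized ReLU networks of fixed size with ordinary Gaussian priors. For almost every true network that reads a subset of the inputs, and every deeper model that is wide enough, we prove two facts. (1) With probability tending to one, a posterior draw depends on *exactly* as many linear combinations of the inputs as the truth does, say $r$. (2) The rescaled importance of an independent irrelevant input has a noncentral $\chi^2_r$ posterior, whose noncentrality is itself asymptotically $\chi^2_r$. Without the additional depth, the degrees of freedom can instead be the number of true neurons. These results yield a posterior selection rule with asymptotically exact familywise error, also for dependent inputs.

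## 1 Introduction

The squared norm of a partial derivative is a standard measure of how much an input matters to a regression function. Liu [1] proposed to compute its posterior under a deep Bayesian neural network (BNN), and to select the inputs whose recentred credible intervals exclude zero. The support given for this rule is a Bernstein–von Mises (BvM) theorem at scale $n^{-1/2}$. At an irrelevant input, however, the variance in that theorem vanishes. The limit is then a point mass, which does not determine how often the input is selected.

This work asks what a BNN believes about an input that does not matter. In linear regression the squared coefficient of such an input has a chi-square limit with one degree of freedom. In a network the input has a weight to every first-layer unit, the weights are not identifiable, and many configurations compute the same function. One might expect the limit to depend on the width of the model, the width of the true network, or the prior. We show that a single spare layer removes all three dependences.

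**Summary of Contributions.** We address three questions.

1. *Which functions does the posterior retain?* It retains exact multi-index functions of the true index dimension $r$, although the prior has no sparsity or low-rank component. Each irrelevant input costs $\frac r2\log n$ in log marginal likelihood (Theorem 1).
2. *What is the posterior of a null importance?* It is a Gaussian quadratic form at scale $1/n$. For independent inputs it is a noncentral chi-square with $r$ degrees of freedom (Theorem 2). If the truth has one hidden layer with $k$ kinks and $d<k$ relevant inputs, a shallow model gives $k$ degrees of freedom and a deeper model gives $d$ (Theorem 3).
3. *Can the posterior control false selections?* Recentred intervals generally have the wrong level (Proposition 1). Credible balls for the derivative functions have the right level, simultaneously over all inputs (Theorem 4).

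The main obstacle is that a nonconstant network ignores an input with prior probability zero. Results that hold for almost every truth under the prior therefore say nothing about variable selection. We reach this null set by enclosing the input domain between two slightly tilted copies of itself.

**Related Work.** Deng et al. [2] extend the approach of [1] to other model classes, with a normal limit under a nonvanishing condition on the derivative. Wang and Ročková [3] prove BvM theorems for linear and squared-norm functionals of sparse deep networks. Horel and Giesecke [4] obtain a frequentist null limit for the gradient statistic of a one-layer sieve estimator. Posterior significance tests for networks are proposed in [5]. We know of no earlier nondegenerate posterior limit for a null importance in an overparametrized deep network.

Nagayasu and Watanabe [6] bound the free energy of an overparametrized ReLU network through the parameter count of the true network, and Wang and Yang [7] derive risk bounds from this. We borrow two devices from [6]: units that are never active, and layers that are always active. Parkinson, Ongie and Willett [8] show that linear input layers bias minimum-norm ReLU networks toward multi-index functions. Theorem 1 is an exact Bayesian counterpart. Chi-square-type tests of predictors within dimension reduction models appear in Cook [9]. Our treatment of generic truths uses classical ideas of Doob [10] and Le Cam [11], and our selection rule follows the step-down scheme of Romano and Wolf [12].

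## 2 Background

**Nonparametric Regression.** We observe independent pairs with $y_i=f_0(\mathbf x_i)+e_i$. The errors are $N(0,s^2)$ with $s$ known, and are independent of the inputs. The design law $\mu$ has a density on $\Omega=[0,1]^P$ that is bounded above and away from zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\|\cdot\|_n$ for the empirical norm.

**Model Space and Prior.** With $\sigma$ the ReLU function, the model is
$$f_\theta(\mathbf x)=b+\beta^\top\sigma\big(W_L\cdots\sigma(W_1\mathbf x+b_1)\cdots+b_L\big),\qquad\theta\in\mathbb R^N .$$
It has $L$ hidden layers of width $K$, and $P,L,K$ are fixed. Unlike the class in [1], it has hidden biases and no sparsity or norm constraint. The prior $\Pi$ has a positive continuous density $\pi(\theta)=o(|\theta|^{-N-1})$ as $|\theta|\to\infty$. This includes independent Gaussian weights.

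Let $\mathcal L_n(f)$ be the log likelihood ratio of $f$ to the truth, and put
$$m_n(\mathcal A)=\int_{\mathcal A}e^{\mathcal L_n(f_\theta)}\pi(\theta)\,d\theta .$$
The posterior is $\Pi_n(\mathcal A)=m_n(\mathcal A)/m_n(\mathbb R^N)$.

**Measure of Variable Importance.** Following [1], the importance of input $p$ is $\psi_p(f)=\|\partial_pf\|_n^2$. The *index dimension* of $f$ is
$$r(f)=\dim\operatorname{span}\{\partial_1f,\dots,\partial_Pf\},$$
where the span is taken in $L^2(\mu)$. It is the least number of rows of a matrix $B$ such that $f(\mathbf x)$ is a function of $B\mathbf x$ on $\Omega$.

**The Teacher and Its Tangent Space.** The truth $f_0$, or *teacher*, is a ReLU network with $L^*$ hidden layers of widths $K_1^*,\dots,K^*_{L^*}$. It reads only $\mathbf u=(x_1,\dots,x_d)$, where $d<P$, and ignores $\mathbf z=(x_{d+1},\dots,x_P)$. The statistician knows neither its architecture nor which inputs it reads. "Almost every teacher" refers to Lebesgue measure on the teacher's own parameters, which include no weights for $\mathbf z$.

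Let $T_0$ be the span of the derivatives of $f_0$ with respect to those parameters. Put $\mathcal G=\operatorname{span}\{\partial_pf_0\}$ and $r=\dim\mathcal G\le d$. Define
$$T=T_0\oplus x_{d+1}\mathcal G\oplus\cdots\oplus x_P\mathcal G,\qquad D=\dim T=\dim T_0+r(P-d).\tag{1}$$
For $q>d$, the operator $\partial_q$ maps $T$ onto $\mathcal G$.

Let $\mathbb W$ be a standard Gaussian element of $(T,\langle\cdot,\cdot\rangle)$, independent of the data. Define $\mathbb Z_n\in T$ by
$$\langle\mathbb Z_n,h\rangle=\frac1{s\sqrt n}\sum_{i=1}^ne_ih(\mathbf x_i),\qquad h\in T.$$
By the central limit theorem, $\mathbb Z_n$ converges in law to $\mathbb W$.

## 3 Learning Irrelevance with Theoretical Guarantee

**Assumption 1 (Model Size).** Every teacher width is at most $K$, and either

- (a) $L>L^*$ and $K\ge d$, or
- (b) $L=L^*$ and $K_1^*\le d$.

Case (a) allows a teacher of any shape. The sizes in the selection experiment of [1], with one hidden layer, $K=50$ and $K_1^*=d=5$, fall under case (b).

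### 3.1 Exact Dimension Recovery

**Theorem 1 (Dimension Recovery).** *Under Assumption 1, for almost every teacher, the following hold for all priors and designs of Section 2.*

1. *The posterior probability that $r(f)$ and the rank of the $n\times P$ matrix $(\partial_pf(\mathbf x_i))_{i,p}$ both equal $r$ tends to one in probability.*
2. *For some constant $C$,*
$$\log m_n(\mathbb R^N)=-\frac{\dim T_0+r(P-d)}2\log n+\frac12\|\mathbb Z_n\|^2+C+o_P(1).$$

The proof is in Appendix C. By the first statement, the other $P-r$ singular values of the gradient matrix are exactly zero, so one posterior draw reveals $r$. The second statement charges $r$ parameters to each irrelevant input. The bound of [6], applied to the teacher's architecture, charges $K_1^*$, which in case (a) can be arbitrarily larger.

### 3.2 Wilks Phenomenon

We say that two random laws *merge* if their bounded Lipschitz distance tends to zero in probability. We write $\chi^2_r(\lambda)$ for the chi-square law with noncentrality $\lambda$.

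**Theorem 2 (Posterior of Null Importance).** *In the setting of Theorem 1, the posterior law of $(n\psi_q(f)/s^2)_{q>d}$ merges with the law, given the data, of*
$$\big(\|\partial_q\mathbb Z_n+\partial_q\mathbb W\|^2\big)_{q>d}.$$
*Suppose also that $r\ge1$ and that $\mathbf z$ is independent of $\mathbf u$. Let $v_q$ be the diagonal entry of $\operatorname{Cov}(\mathbf z)^{-1}$ belonging to $x_q$. Then*
$$\text{the posterior law of }\ \frac{n\,\psi_q(f)}{s^2v_q}\ \text{ merges with }\ \chi^2_r(\lambda_{n,q}),\qquad\lambda_{n,q}=\frac{\|\partial_q\mathbb Z_n\|^2}{v_q}\leadsto\chi^2_r .$$
*If $\operatorname{Cov}(\mathbf z)$ is diagonal, the limiting posterior is a product over $q$, and the $\lambda_{n,q}$ are asymptotically independent.*

The proof is in Appendix C. The chi-square limit does not involve the prior or the model architecture, and the teacher enters only through $r$. A null importance is of order $1/n$, and its posterior is not asymptotically normal.

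**The Role of Depth.** Assumption 1 cannot be weakened to the requirement that the model contain the teacher. Consider
$$f_0=b^0+\sum_{j=1}^k\varepsilon_j^0\,\sigma(\ell^0_j),\tag{2}$$
with signs $\varepsilon^0_j$ and affine functions $\ell^0_j$ of $\mathbf u$. Assume that the sets $\{\ell_j^0=0\}$ are distinct hyperplanes meeting the interior of $\Omega$. Assume also that $\sum_{j\in J}\varepsilon^0_j\nabla\ell^0_j\neq0$ for every nonempty $J$.

**Theorem 3 (Shallow Models).** *Let $L=1$ and $K\ge k$, and give the parameters an i.i.d. centred Gaussian prior. For every teacher (2), the conclusions of Theorem 1(2) and Theorem 2 hold with $\mathcal G$ replaced by $\operatorname{span}\{1_{\{\ell^0_j>0\}}:j\le k\}$ and $r$ replaced by $k$.*

The proof is in Appendix D. If $k>d$, almost every teacher (2) has index dimension $d$. For example, take two relevant inputs, fifty true neurons and $K\ge50$. An irrelevant input then has fifty degrees of freedom when $L=1$, and two for every $L\ge2$. The limiting law of its importance, averaged over the data, is twenty-five times smaller in the deeper model.

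## 4 Analysis of Selection Rules

### 4.1 Recentred Credible Intervals

The rule of [1] subtracts a bias term $\eta_n$ from $\psi_q(f)$. Theorem 2 gives the level of any such rule whose bias term stabilizes at scale $1/n$. Let $F_{r,\lambda}$ be the distribution function of $\chi^2_r(\lambda)$, and $\Phi$ that of $N(0,1)$.

**Proposition 1 (False Selection Probability).** *In the chi-square case of Theorem 2, suppose that $n\eta_n/(s^2v_q)\to\eta\in(0,\infty)$ in probability. The equal-tailed $(1-\alpha)$ credible interval for $\psi_q(f)-\eta_n$ excludes zero with probability tending to*
$$a_r(\eta)=\Pr\{F_{r,\lambda}(\eta)\notin[\alpha/2,\,1-\alpha/2]\},\qquad\lambda\sim\chi^2_r .$$
*As $r\to\infty$, we have $a_r(r)\to1$ and $a_r(2r)\to2\Phi\big(\sqrt3\,\Phi^{-1}(\alpha/2)\big)$.*

The choice $\eta=r$ removes the bias of the plug-in estimate. The choice $\eta=2r$ removes the bias of a posterior draw. At a nominal level of $5\%$ and large $r$, their false selection probabilities approach $100\%$ and $0.07\%$. We do not claim that the particular trace formula in [1] has either limit.

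### 4.2 Handling Multiple Comparisons Exactly

A calibrated rule is obtained by forming the credible set before squaring. Let $\hat g_p(\mathbf x_i)$ be a posterior median of $\partial_pf(\mathbf x_i)$. For a nonempty set $J$ of inputs, let $c(J)$ be the $(1-\alpha)$ posterior quantile of
$$\max_{p\in J}\|\partial_pf-\hat g_p\|_n^2 .$$
Start with $J=\{1,\dots,P\}$. Select every $p\in J$ with $\|\hat g_p\|_n^2>c(J)$ and remove it from $J$. Repeat until nothing more is selected, and call the selected set $\hat S$. The rule uses only the posterior of the gradients. It requires no knowledge of $r$, $d$ or $\mu$.

**Theorem 4 (Exact Familywise Error).** *In the setting of Theorem 1 or Theorem 3, suppose that $f_0$ depends on each of $x_1,\dots,x_d$. Then, for $\alpha\in(0,1)$ and with no independence assumption on the inputs,*
$$\Pr(\hat S\supseteq\{1,\dots,d\})\to1,\qquad\Pr(\hat S=\{1,\dots,d\})\to1-\alpha .$$

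Proposition 1 and Theorem 4 are proved in Appendix C.

## 5 Discussion and Future Directions

With one spare layer, a BNN can pass its inputs through a linear bottleneck with positive prior probability. An irrelevant input can then only tilt the $r$ index directions. Our results show that the posterior concentrates on functions of this form, which explains the $r$ degrees of freedom.

This has a price in power. Suppose the inputs are independent, and add $(x_q-Ex_q)\phi(\mathbf u)/\sqrt n$ to the truth, with $\phi$ bounded. By contiguity and Le Cam's third lemma, the limit of $\mathbb Z_n$ shifts only through the projection of $\phi$ on $\mathcal G$. A local effect orthogonal to $\mathcal G$ therefore goes undetected.

The theorems are pointwise in the teacher and concern the exact posterior. They give no rate of approach to the limit, and we report no simulations. Two cases remain open: a growing number of inputs, and $L=L^*\ge2$ with $K_1^*>d$.

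## Appendix A. Local Coordinates

Constants $c,C>0$ may change from line to line. $B_\epsilon$ is the closed ball of radius $\epsilon$ about the origin.

**Reduction to Assumption 1(b).** In case (a), put $L-L^*$ layers of width $d$ in front of the teacher, the first of which reads only $\mathbf u$. On a nonempty open set of their parameters, all their units are positive on $\Omega$ and they compute an invertible affine function of $\mathbf u$.

For each such choice, absorb this affine function into the next layer. This gives a linear bijection between the remaining parameters and those of the original teacher, and it preserves $f_0$ and $T_0$. By Fubini's theorem, a result for almost every padded teacher gives the result for almost every original teacher. In Appendices A and B we may therefore take $L=L^*$, and in Lemma 4 also $K_1^*\le d$.

**Smoothness.** Let $\Theta$ be the parameter space of networks with the teacher's widths that read all $P$ inputs. The teachers form the subspace $\Theta_0$ on which the columns $q>d$ of $W_1$ vanish.

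Once each earlier unit is declared on or off, a unit's pre-activation is an affine function of $\mathbf x$. Let $O\subset\Theta$ be the set where none of these finitely many functions is identically zero. The set $O$ is open. It has full measure in both $\Theta$ and $\Theta_0$, because each unit has its own bias.

For $\vartheta\in O$, pre-activations vanish only on finitely many hyperplanes. By dominated convergence, $\vartheta\mapsto f_\vartheta\in L^2(Q)$ is $C^1$ on $O$ for every nondegenerate parallelepiped $Q$. Let $D_Q(\vartheta)$ be the rank of its derivative, and let $r_Q(\vartheta)$ be the index dimension of $f_\vartheta$ on $Q$. Both are nondecreasing in $Q$.

**Slices.** Fix $\vartheta\in O$ and $Q$, and write $D=D_Q(\vartheta)$. A *slice* is a family $g_\xi=f_{\vartheta+E\xi}$, $\xi\in\mathbb R^D$, where $E$ is linear with range complementary to the kernel of the derivative. Let $h_\xi$ be the derivative of this family at $0$ in direction $\xi$. The linear map $\xi\mapsto h_\xi|_Q$ is injective. So is $\xi\mapsto g_\xi|_Q$ on some ball $B_\delta$.

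Let $U_\epsilon$ be the set of $\mathbf x\in Q$ at which a pre-activation of $g_\xi$ vanishes for some $\xi\in B_\epsilon$. These closed sets decrease to a null set as $\epsilon\downarrow0$. Put $\rho_\epsilon=\epsilon+1_{U_\epsilon}$. For $|\xi|\le\epsilon\le\delta$, wherever the derivatives exist,
$$|g_\xi-g_0-h_\xi|\le C|\xi|\rho_\epsilon,\qquad|\nabla g_\xi-\nabla g_0|\le C\rho_\epsilon .\tag{3}$$
If $\vartheta\in\Theta_0$ and $q>d$, we also have
$$|\partial_qg_\xi-\partial_qh_\xi|\le C|\xi|\rho_\epsilon .\tag{4}$$
Off $U_\epsilon$, these are Taylor's formula for one of finitely many polynomials. On $U_\epsilon$, they follow from Lipschitz bounds, using for (4) that column $q$ of $W_1$ is $O(|\xi|)$.

For Borel $S\subset B_\delta$, define
$$\mathcal E_Q(S)=\{\theta\in\mathbb R^N:\ f_\theta=g_\xi\text{ on }Q\text{ for some }\xi\in S\},\qquad\nu_Q(S)=\Pi(\mathcal E_Q(S)).$$
By injectivity, $\nu_Q$ is a measure. We abbreviate $\mathcal E_Q(B_\epsilon)$ to $\mathcal E_Q(\epsilon)$.

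Take $f_\vartheta$ as the truth. For a nonrandom set $\mathcal A$ we have $E\,m_n(\mathcal A)=\Pi(\mathcal A)$. Call a family of sets $\mathcal A_{n,M}$ *negligible* if, for every $\gamma>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\big(n^{D/2}m_n(\mathcal A_{n,M})>\gamma\big)=0 .$$

**Lemma 1 (Localization).** *Let the design have a positive density on $Q$ and no mass elsewhere, and suppose $\nu_Q(B_\epsilon)=O(\epsilon^D)$. For small $\delta$, the sets $\mathcal E_Q(\delta)\setminus\mathcal E_Q(M/\sqrt n)$ are negligible, and $m_n(\mathcal E_Q(\delta))=O_P(n^{-D/2})$.*

*Proof.* For small $\delta$, (3) and the law of large numbers give $\|g_\xi-g_0\|_n\ge c|\xi|$ throughout $B_\delta$, with probability tending to one.

Given the design, the Gaussian process $G(\xi)=\sum_ie_i(g_\xi-g_0)(\mathbf x_i)$ has increments with standard deviation at most $C\sqrt n|\xi-\xi'|$. The Sudakov–Fernique inequality gives $E\sup_{B_t\cap B_\delta}G\le C\sqrt n\,t$. With $t_j=2^jM/\sqrt n$, Markov's inequality yields
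$$\Pr\Big(\sup_{B_{2t_j}\cap B_\delta}G>c^2nt_j^2/4\Big)\le C2^{-j}/M .$$
Outside an event of probability $C/M+o(1)$, we therefore have $\mathcal L_n(g_\xi)\le-c'n|\xi|^2$ whenever $M/\sqrt n\le|\xi|\le\delta$. The integral over this region is then at most
$$Cn^{-D/2}\sum_{j\ge0}(2^jM)^De^{-c'4^jM^2}.$$
This proves negligibility. The last claim follows because $E\,m_n(\mathcal E_Q(M/\sqrt n))\le CM^Dn^{-D/2}$. ∎

## Appendix B. Teachers with Irrelevant Inputs Are Regular

Let $\pi_0$ be the probability density proportional to $(1+|\theta|)^{-N-1}$. Let $\mathcal P$ consist of the positive continuous densities $\pi$ for which $\pi/\pi_0$ extends continuously to the compactification of $\mathbb R^N$ by a sphere at infinity. This class contains $\pi_0$ and the priors of Section 2. It is preserved by invertible linear changes of $\theta$, and it is separable for the distance $\|(\pi-\pi')/\pi_0\|_\infty$.

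**Definition 1.** A pair $(\vartheta,Q)$ with $\vartheta\in O$ is *regular* if the following hold for every prior in $\mathcal P$.

- **(R1)** $D_Q$ and $r_Q$ are constant near $\vartheta$ in $\Theta$.
- **(R2)** For some $c_Q\in(0,\infty)$, the total variation $|\nu_Q-c_Q\mathrm{Leb}|(B_\epsilon)$ is $o(\epsilon^D)$.
- **(R3)** Under the uniform design on $Q$, the sets $\mathcal E_Q(M/\sqrt n)^c$ are negligible.

Under (R1), the constant rank theorem gives a $C^1$ submersion $\Xi$, defined near $\vartheta$, with $f_{\vartheta'}=g_{\Xi(\vartheta')}$ on $Q$. Two slices thus differ by a local $C^1$ diffeomorphism, and regularity does not depend on the slice.

An invertible affine map $A\mathbf x=H\mathbf x+a$ acts on parameters by
$$(W_1,b_1)\mapsto(W_1H,\ W_1a+b_1).$$
We write the result as $\vartheta A$, so that $f_{\vartheta A}=f_\vartheta\circ A$. The same linear action on $\theta$ preserves $\mathcal P$. Hence
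$$(\vartheta A,Q)\text{ is regular}\iff(\vartheta,AQ)\text{ is regular}.\tag{5}$$

For fixed $Q$, regularity is a Borel condition on $\vartheta$. Indeed, it suffices to test coordinate slices and countably many priors, radii and compact sets $S$. For compact $S$, the relation $\theta\in\mathcal E_Q(S)$ is closed in $(\vartheta,\theta)$.

**Lemma 2 (Adding Data).** *Let $(\vartheta,Q)$ be regular. Then the sets $\mathcal E_Q(M/\sqrt n)^c$ are negligible under every design whose density is bounded below on $Q$, even if its support is larger.*

*Proof.* Write the design as a mixture that gives weight $\kappa>0$ to the uniform law on $Q$. Label each observation by its component. Condition on the labels and on the $n'$ uniform observations.

The other likelihood factors have mean one. The conditional expectation of $m_n(\mathcal A)$ is therefore the same integral computed from the uniform observations alone. These observations are i.i.d. given the labels, and $n'/n\to\kappa$. Now apply (R3) and the conditional Markov inequality. ∎

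**Lemma 3 (Generic Parameters).** *The pair $(\vartheta,\Omega)$ is regular for almost every $\vartheta\in\Theta$.*

*Proof.* A vector $v$ lies in the kernel of the derivative if and only if $v\cdot\nabla_\vartheta f_\vartheta(\mathbf x)=0$ at every interior point $\mathbf x$ where no pre-activation vanishes. By the Tarski–Seidenberg theorem, $D_\Omega$ is a semialgebraic function of $\vartheta$. The same argument applies to $r_\Omega$. Their level sets have null boundaries, so (R1) holds almost everywhere.

Fix a point satisfying (R1), with its slice $g_\xi$ and submersion $\Xi$. Preimages of null sets under $\Xi$ are null, and countably many such neighbourhoods cover the set where (R1) holds. It therefore suffices to prove (R2) and (R3) for almost every small $\xi_0$, with truth $g_{\xi_0}$ and balls centred at $\xi_0$.

For $\vartheta'$ in a bounded neighbourhood, there is a fixed open set of values of the model's additional parameters on which all additional units vanish on $\Omega$. There $f_\theta=f_{\vartheta'}$ on $\Omega$. Since $\Xi$ is a submersion and $\pi$ is positive and continuous, we get $\nu_\Omega\ge c\,\mathrm{Leb}$ on a ball about $0$. The constant depends on $\pi$, but the ball does not.

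The Lebesgue differentiation theorem for finite measures now gives (R2) at almost every $\xi_0$, simultaneously for $\pi_0$ and a countable dense subset of $\mathcal P$. It extends to all of $\mathcal P$, because
$$|\nu^\pi_\Omega-\nu^{\pi'}_\Omega|\le\|(\pi-\pi')/\pi_0\|_\infty\,\nu_\Omega^{\pi_0}.$$

For (R3) it is enough to treat $\pi_0$, since $\pi\le C\pi_0$. The continuous function $f_\theta|_\Omega$ is almost surely determined by the infinite sample, through local averages. As in [10], martingale convergence then gives
$$\Pi_n(\mathcal E_\Omega(S))\to1_{\mathcal E_\Omega(S)}(\theta)$$
almost surely under the truth $f_\theta$, for prior-almost every $\theta$. Apply this to all small balls $S$ with rational centre and radius, and use $\nu_\Omega\ge c\,\mathrm{Leb}$. For almost every $\xi_0$ and every small ball $S$ centred there, we obtain
$$m_n(\mathcal E_\Omega(S)^c)=o_P\big(m_n(\mathcal E_\Omega(S))\big).$$
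Together with Lemma 1, this gives (R3). ∎

Lemma 3 says nothing about the null set $\Theta_0$. The next lemma is the central step.

**Lemma 4 (Enclosing the Domain).** *If $K_1^*\le d$, then $(\vartheta,\Omega)$ is regular for almost every $\vartheta\in\Theta_0$.*

*Proof.* Let $A_t$ be the dilation by $t>0$ about the centre of $\Omega$, and put $\Omega_t=A_t\Omega$.

*Step 1: many domains are regular.* By Lemma 3 and Fubini's theorem, for almost every value of the parameters after the first layer, almost every $(W_1,b_1)$ gives a regular pair with $\Omega$. Fix $\vartheta\in\Theta_0\cap O$ that has such later parameters and has $W_1$ of full row rank. Since $K_1^*\le d$, almost every $\vartheta\in\Theta_0$ qualifies.

The map $(H,a)\mapsto(W_1H,W_1a+b_1)$ is an affine surjection onto the first-layer parameters of $\Theta$. By (5), $(\vartheta,A\Omega)$ is regular for almost every $A$. For $t<t'$, the maps $A$ with $\Omega_t\subset A\Omega\subset\Omega_{t'}$ form a set with nonempty interior. So there is a regular domain between any two of the $\Omega_t$.

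*Step 2: condition (R1).* The integers $D_{\Omega_t}(\vartheta)$ and $r_{\Omega_t}(\vartheta)$ are bounded and monotone in $t$. After discarding finitely many $t$, we may work in an open interval $I$ where both are constant. All domains below lie between two domains $\Omega_t$ with $t\in I$. The kernel of the derivative is the same for all of them, so we use one slice throughout.

Let $t\in I$, and choose regular domains $Q'\subset\Omega_t\subset Q''$. Near $\vartheta$,
$$D=D_{Q'}\le D_{\Omega_t}\le D_{Q''}=D.$$
The same argument applies to the index dimension. Thus (R1) holds for $\Omega_t$.

*Step 3: condition (R2).* Agreement on a larger domain implies agreement on a smaller one. Hence, near $0$,
$$\nu_{Q''}\le\nu_{\Omega_t}\le\nu_{Q'}.\tag{6}$$
The function
$$\bar c(t)=\limsup_{\epsilon\to0}\frac{\nu^{\pi_0}_{\Omega_t}(B_\epsilon)}{\mathrm{Leb}(B_\epsilon)}$$
is therefore finite and nonincreasing on $I$. Discard its countably many discontinuities.

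At a remaining $t$, Step 1 provides regular domains $Q'\subset\Omega_t\subset Q''$, arbitrarily close to $\Omega_t$, for which $c_{Q'}-c_{Q''}$ is arbitrarily small under $\pi_0$. The same holds under every $\pi\in\mathcal P$. Indeed, $\nu_{Q'}(S)-\nu_{Q''}(S)$ is the prior mass of $\mathcal E_{Q'}(S)\setminus\mathcal E_{Q''}(S)$, and $\pi\le C\pi_0$.

Set $c_{\Omega_t}=\sup c_{Q''}=\inf c_{Q'}$, which is positive and finite. By (6) and (R2) for $Q'$ and $Q''$,
$$|\nu_{\Omega_t}-c_{\Omega_t}\mathrm{Leb}|(B_\epsilon)\le2(c_{Q'}-c_{Q''})\mathrm{Leb}(B_\epsilon)+o(\epsilon^D).$$
This proves (R2) for $\Omega_t$.

*Step 4: condition (R3).* Fix a regular domain $Q^0$ in the interior of $\Omega_t$. Choose $\delta$ so that the slice, restricted to $Q^0$, is injective on $B_\delta$. For regular domains with $Q^0\subset Q'\subset\Omega_t\subset Q''$ and large $n$, injectivity gives
$$\mathcal E_{\Omega_t}(M/\sqrt n)^c\subset\mathcal E_{Q^0}(M/\sqrt n)^c\ \cup\ \mathcal E_{Q'}(\delta)^c\ \cup\ \big[\mathcal E_{Q'}(M/\sqrt n)\setminus\mathcal E_{Q''}(M/\sqrt n)\big].$$
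Use the uniform design on $\Omega_t$. By Lemma 2, the first set on the right is negligible, and the second has $m_n=o_P(n^{-D/2})$. For the third, the expectation of $n^{D/2}m_n$ tends to $(c_{Q'}-c_{Q''})\mathrm{Leb}(B_M)$. Choose $M$ first, and then choose $Q'$ and $Q''$ as in Step 3 to make this limit small. Markov's inequality proves (R3).

*Step 5: return to $t=1$.* By (5), for almost every $\vartheta\in\Theta_0$, the pair $(\vartheta A_t,\Omega)$ is regular for all but countably many $t$. Fubini's theorem gives one $t$ for which it is regular for almost every $\vartheta\in\Theta_0$. The map $\vartheta\mapsto\vartheta A_t$ is a linear automorphism of $\Theta_0$, which completes the proof. ∎

## Appendix C. Proofs of the Limit Theorems

Fix a teacher $\vartheta\in\Theta_0$ that is regular for $\Omega$ and has $W_1$ of full row rank.

**The tangent space.** Let $b_{1j}$ be the first-layer biases. We have
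$$\frac{\partial f_\vartheta}{\partial(W_1)_{jq}}=x_q\frac{\partial f_\vartheta}{\partial b_{1j}},\qquad\partial_pf_0=\sum_j(W_1)_{jp}\frac{\partial f_\vartheta}{\partial b_{1j}} .$$
By full row rank, the bias derivatives span $\mathcal G$. In particular $\mathcal G\subset T_0$, and $\xi\mapsto h_\xi$ is an isomorphism onto the space $T$ in (1). The sum in (1) is direct because elements of $T_0$ depend only on $\mathbf u$.

**The local posterior.** Put $\xi=\zeta/\sqrt n$. Uniformly over $|\zeta|\le M$,
$$\mathcal L_n(g_{\zeta/\sqrt n})=\langle\mathbb Z_n,h_\zeta/s\rangle-\tfrac12\|h_\zeta/s\|^2+o_P(1).\tag{7}$$
For the quadratic term this follows from (3), since $\|\rho_{M/\sqrt n}\|_n\to0$ in probability. Given the design, the remainder in the linear term is a Gaussian process. Its increments have standard deviation $O(|\zeta-\zeta'|)$, and its maximal variance tends to zero by (3). Dudley's entropy bound shows that its supremum is $o_P(1)$.

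By (R2), the image of $n^{D/2}\nu_\Omega$ under $\xi\mapsto\sqrt n\,\xi$ converges in total variation to $c_\Omega\mathrm{Leb}$ on each $B_M$. By Lemma 2, the sets $\mathcal E_\Omega(M/\sqrt n)^c$ are negligible under $\mu$. Integrating the exponential of (7) proves Theorem 1(2).

The same facts give a total variation approximation to the posterior. Consequently, a posterior draw can be coupled with $\mathbb W$ so that, with conditional probability $1-o_P(1)$,
$$f=g_{\zeta/\sqrt n}\ \text{ on }\Omega,\qquad h_\zeta=s(\mathbb Z_n+\mathbb W).\tag{8}$$

The posterior has a density, so a draw is almost surely affine near each $\mathbf x_i$. Let $M_n\to\infty$ so slowly that $R_n=CM_n\rho_{M_n/\sqrt n}$ satisfies $\|R_n\|\to0$. Then $\|R_n\|_n\to0$ in probability. By (3), (4) and (8), with conditional probability $1-\gamma_n$ for some $\gamma_n=o_P(1)$,
$$\Big|\frac{\sqrt n}s\partial_qf-\partial_q(\mathbb Z_n+\mathbb W)\Big|\le R_n\quad(q>d),\qquad|\nabla f-\nabla f_0|\le R_n\tag{9}$$
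at all design points simultaneously.

**Proof of Theorem 1(1).** By (8) and (R1), $r(f)=r$ with posterior probability tending to one. The gradient matrix then has rank at most $r$. By (9), its empirical Gram matrix converges to $(\langle\partial_pf_0,\partial_{p'}f_0\rangle)_{p,p'}$, which has rank $r$. So its rank is also at least $r$. ∎

**Proof of Theorem 2.** On the finite-dimensional space $\mathcal G$, the empirical inner product converges to $\langle\cdot,\cdot\rangle$. The first claim therefore follows from (9).

Now let $\mathbf z$ be independent of $\mathbf u$, with covariance $\Sigma$. Since $\mathcal G\subset T_0$, every $h\in T$ can be written uniquely as
$$h=h^{(0)}+\sum_{q>d}(x_q-Ex_q)\,\partial_qh,\qquad h^{(0)}\in T_0 .$$
Independence gives
$$\|h\|^2=\|h^{(0)}\|^2+\sum_{q,q'>d}\Sigma_{qq'}\langle\partial_qh,\partial_{q'}h\rangle .$$
In an orthonormal basis of $\mathcal G$, the vector $(\partial_q\mathbb W)_{q>d}$ thus has law $N(0,\Sigma^{-1}\otimes I_r)$. This is also the limit law of $(\partial_q\mathbb Z_n)_{q>d}$. The remaining claims follow. ∎

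**Proof of Proposition 1.** By Theorem 2, $\Pi_n(\psi_q\le\eta_n)$ converges in law to $F_{r,\lambda}(\eta)$ with $\lambda\sim\chi^2_r$. This limit has no atoms, because $F_{r,\lambda}(\eta)$ is strictly decreasing in $\lambda$. The formula for $a_r$ follows.

The law $\chi^2_r(\lambda)$ has mean $r+\lambda$ and variance $2r+4\lambda$. As $r\to\infty$ we have $\lambda/r\to1$ in probability, so the central limit theorem gives
$$F_{r,\lambda}(\eta)=\Phi\Big(\frac{\eta-r-\lambda}{\sqrt{6r}}\Big)+o_P(1),$$
uniformly in $\eta$. The argument of $\Phi$ tends to $-\infty$ when $\eta=r$. It converges in law to $N(0,1/3)$ when $\eta=2r$. ∎

**Proof of Theorem 4.** Given the data, the variables $\partial_q\mathbb W(\mathbf x_i)$ are centred normal with uniformly bounded variances. If $\gamma_n<1/4$, then (9) implies at each design point that
$$\big|\sqrt n\,\hat g_q/s-\partial_q\mathbb Z_n\big|\le R_n+C\gamma_n\quad(q>d),\qquad|\hat g_p-\partial_pf_0|\le R_n\quad(p\le P).$$
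Hence $c(\{1,\dots,P\})\to0$ in probability, while $\|\hat g_p\|_n^2\to\|\partial_pf_0\|^2>0$ for $p\le d$. With probability tending to one, the first step selects every relevant input.

Put $J_0=\{d+1,\dots,P\}$. On that event, since $c(J)$ is nondecreasing in $J$, a false selection occurs if and only if
$$\max_{q\in J_0}\|\hat g_q\|_n^2>c(J_0).$$
Multiply both sides by $n/s^2$. The left side converges in law to $V=\max_{q>d}\|\partial_q\mathbb W\|^2$. The distribution function of $V$ is continuous and strictly increasing on $[0,\infty)$. By (9) and the bound on $\hat g_q$, the right side converges in probability to the $(1-\alpha)$ quantile of $V$. The probability of a false selection therefore tends to $\alpha$. ∎

Apart from Theorem 1(1), these arguments use only the form of $T$, the bounds (3) and (4), condition (R2) for the given prior, and negligibility under $\mu$. We now verify these in the setting of Theorem 3.

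## Appendix D. Proof of Theorem 3

Write $f=b+\sum_{j\le K}\varepsilon_j\sigma(\ell_j)$, absorbing $|\beta_j|$ into the affine function $\ell_j\in\mathbb R^{P+1}$. Under the prior, $b$, the signs and the $\ell_j$ are independent. Each $\ell_j$ has a rotation-invariant density that is positive and continuous off $0$, and bounded outside any neighbourhood of $0$. Splitting according to whether $|\beta_j|\le\sqrt\tau$ gives
$$\sup_v\Pi(|\nabla\ell_j-v|\le\tau)=O(\sqrt\tau).\tag{10}$$

Take the slice that perturbs $(b^0,\ell^0_1,\dots,\ell^0_k)$. Its tangent space consists of the functions $\dot b+\sum_j1_{\{\ell_j^0>0\}}\dot\ell_j$, with $\dot b$ constant and $\dot\ell_j$ affine. The affine piece changes by $\pm\dot\ell_j$ across the $j$th hyperplane, so this representation is unique. Thus $D=k(P+1)+1$, and $T$ has the form (1) with the stated space $\mathcal G\subset T_0$ of dimension $k$.

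Below, the angle between two affine functions means the angle between the lines they span in $\mathbb R^{P+1}$. We need two estimates.

*(i) An isolated kink is visible.* Suppose that $\{\ell=0\}$ meets $[\tau,1-\tau]^P$, and that at most $2K$ other affine functions each make an angle at least $\tau$ with $\ell$. Then some ball in $\Omega$ of radius $c\tau^2$, centred on $\{\ell=0\}$, avoids all their zero sets.

To see this, normalize the other functions. Each restricts to an affine function of norm at least a constant times $\tau$ on the hyperplane. On a disc of radius $\tau/2$ in that hyperplane, its absolute value is therefore at most $c\tau^2$ only on a fraction $O(c)$ of the disc. A union bound gives the centre. On the resulting ball, $\sigma(\ell)$ is at $L^2$ distance at least $c'|\ell|\tau^{P+2}$ from every affine function.

*(ii) Local inversion.* Fix signs $\varepsilon_j$. Restrict each $\ell_j$, $j\le k$, to a convex cone of small angle $\tau_0$ about one of $\pm\ell^0_j$. Then the map
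$$(a,\ell_1,\dots,\ell_k)\mapsto a+\sum_{j\le k}\varepsilon_j\sigma(\ell_j)\in L^2(\mu),$$
with $a$ affine, has a Lipschitz inverse. Indeed, its domain is convex, and its derivative $\dot a+\sum_j\varepsilon_j1_{\{\ell_j>0\}}\dot\ell_j$ is within $O(\sqrt{\tau_0})$ of a fixed injective linear map. We fix such a $\tau_0$, much smaller than the angles between teacher units.

**Prior mass near the teacher.** Suppose $\|f-f_0\|\le\epsilon$, with $\epsilon$ small. Each teacher unit has a *partner*: a model unit within angle $\tau_0$ of it, with $|\ell|\ge c_0$. Otherwise, on the ball from (i), $f-f_0$ would equal $-\varepsilon_j^0\sigma(\ell_j^0)$ plus an affine function plus $O(Kc_0)$. This is impossible when $c_0$ and $\epsilon$ are small.

There are finitely many choices of partner indices, signs and orientations. Fix one, and condition on the other $K-k$ units. By (ii) and the density bound, the conditional probability that $b$ and the partners achieve $\|f-f_0\|\le\epsilon$ is $O(\epsilon^D)$, uniformly in the other units.

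Put $\tau=\epsilon^{1/(P+4)}$. By (10) and rotation invariance, outside an event of probability $O(\sqrt\tau)$ each non-partner has the following properties:

- It has $|\ell|\ge\tau$.
- It makes an angle at least $2\tau$ with every teacher unit and every other non-partner.
- Its zero set either misses $\Omega$ or meets $[\tau,1-\tau]^P$.

For the last property, note that failure forces $\ell/|\ell|$ to be $O(\tau)$ at a vertex of $\Omega$.

Assume these properties. By (i), each teacher unit is within angle $\tau$ of a model unit, which must be its partner. Every non-partner therefore makes an angle at least $\tau$ with all other units. If its zero set met $\Omega$, then (i) would give $\|f-f_0\|\ge c\tau^{P+3}>\epsilon$. So every non-partner is affine on $\Omega$. Call their sum $a_1$.

Use $\sigma(-\ell)=\sigma(\ell)-\ell$ to give each partner the teacher's orientation, and let $J$ index the partners that were reversed. Each partner has the sign of its teacher unit. Otherwise, on a fixed ball about that kink, $\varepsilon^0_jf$ would be concave while $\varepsilon^0_jf_0$ is convex and not affine, which keeps $\|f-f_0\|$ away from zero. Estimate (ii) now shows that the reoriented partners equal $\ell_j^0+O(\epsilon)$, and that
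$$\nabla a_1=\sum_{j\in J}\varepsilon^0_j\nabla\ell^0_j+O(\epsilon).$$
By (10), the probability that the non-partners satisfy this relation while one of them is active throughout $\Omega$ is $O(\sqrt\epsilon)$. If they all vanish on $\Omega$, the assumption on (2) forces $J=\emptyset$.

Combining these bounds, we obtain an exceptional set of prior mass $O(\epsilon^{D+\kappa})$, where $\kappa=1/(2P+8)$. Outside it, $\|f-f_0\|\le\epsilon$ forces $K-k$ units to vanish on $\Omega$. The intercept and the remaining units are then, in some order, those of $g_\xi$ with $|\xi|=O(\epsilon)$.

Configurations of this last kind give $\xi$ a positive continuous density near $0$. Since $\mathcal E_\Omega(\epsilon)\subset\{\|f-f_0\|\le C\epsilon\}$, this proves (R2) for the Gaussian prior.

**Negligibility.** The set $\{|\theta|>\log n\}$ has prior mass $o(n^{-D/2})$. On its complement, the Hellinger entropy at radius $1/n$ is $O(\log n)$, and the Hellinger distance to the truth is at least $c\|f-f_0\|/\log^2n$.

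Put $\epsilon_n=n^{-1/2}\log^3n$. The standard tests against Hellinger balls [13, Section 7], combined over a net, test $f_0$ against $\{|\theta|\le\log n,\ \|f-f_0\|>\epsilon_n\}$ with both errors at most $e^{-c\log^2n}$. Hence
$$m_n(\|f-f_0\|>\epsilon_n)=o_P(n^{-D/2}).$$
The exceptional set at radius $\epsilon_n$ has prior mass $O(\epsilon_n^{D+\kappa})=o(n^{-D/2})$, so it also has $m_n=o_P(n^{-D/2})$. What remains lies in $\mathcal E_\Omega(\delta)$ for large $n$. Lemma 1 then shows that the sets $\mathcal E_\Omega(M/\sqrt n)^c$ are negligible under $\mu$.

The arguments of Appendix C now give Theorem 3, and Theorem 4 in its setting. ∎
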